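\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bx}{\bar{x}}
\newcommand{\bs}{\bar{\sigma}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Sharp Perturbation Bounds for Global Solutions to Spherically Constrained Quadratic Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the global minimizers of a nonconvex quadratic function over a ball can move when its matrix and its linear term are perturbed. For every instance and every size of perturbation, the worst-case distance to the original solution set lies between $F$ and $30F$, where $F$ is obtained from two one-dimensional dual problems and one eigenvalue. The estimate holds in every dimension, in the easy, nearly hard and hard cases, and also for cubic and other radial regularizations. For linear perturbations of the hard case, accuracy conditions with best possible constants are proved. They correct and extend the accuracy theorem of Chen and Gao for the canonical dual perturbation method. Examples show effects that local H\"older exponents do not capture.

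\medskip
\noindent{\bf Keywords:} global optimization; trust region subproblem; hard case; canonical duality; perturbation bounds

\smallskip
\noindent{\bf AMS Subject Classification:} 90C20; 90C26; 90C31
\end{abstract}

\section{Introduction}\label{se:intro}

The subject of this paper is the minimization problem
\begin{equation}\label{p:prim}
(\calP)\qquad \min\ P(x)=x^TQx-2f^Tx+V(\|x\|^2)\qquad \text{s.t.}\quad x\in\calX=\{x\in\R^n \mid \|x\|\le r\},
\end{equation}
where $Q\in\R^{n\times n}$ is symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$, $f\in\R^n$ and $r>0$. The function $V$ is continuously differentiable on $[0,r^2]$, and it is either identically zero or strictly convex. Vector norms are Euclidean and matrix norms are spectral.

With $V=0$, problem $(\calP)$ is the trust region subproblem \cite{CGT00}, which is our main concern. With $V(\xi)=c\,\xi^{3/2}$, $c>0$, and $r$ large, it is the subproblem of cubic regularization \cite{CGT11}. With $V(\xi)=(\xi-c)^2$ it is a double-well problem. In applications $Q$ and $f$ are often known only approximately, and some algorithms perturb $f$ on purpose.

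The reason for doing so is the hard case \cite{MS83}. Every global minimizer solves $(Q+\bs I)x=f$ for a multiplier $\bs\ge-\lambda_1$, and the hard case is the case $\bs=-\lambda_1$, in which this system is singular. For $V=0$, Chen and Gao \cite{CG13} remove the singularity by adding to $f$ a vector of length $\alpha$ from the eigenspace of $\lambda_1$. The accuracy theorem in Section~4 of \cite{CG13} asserts that the solution moves by at most $\ve$ if
\begin{equation}\label{eq:CG}
\alpha^2\le(\lambda_2-\lambda_1)^2\,\tau^2\Big(\frac{1}{\sqrt{2(1-\cos(\ve/r))}}-1\Big)^{-2},
\qquad \tau^2=r^2-\|(Q-\lambda_1I)^\dagger f\|^2 .
\end{equation}
This condition allows no perturbation when $\lambda_1$ is multiple or $\tau=0$, and it does not cover the approximate eigenvectors used in computation. It also needs a correction, since it is not sufficient in the first example of \cite{CG13} (see Example~1 below).

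More is known from other work on the trust region subproblem. Continuity and Lipschitz-like properties of its solution and KKT maps are studied in \cite{LTY12,Qui14,WH26b}. Feng and Wu \cite{FW22} give a first-order perturbation theory for the easy case $\bs>-\lambda_1$. Carmon and Duchi \cite{CD18} perturb $f$ in a random direction and bound the loss in objective value. Jiang and Li \cite{JL22} prove an error bound with exponent $1/2$, or $1/4$ in a degenerate case. By a standard argument \cite[Section~4.4]{BS00}, it implies that a perturbation of size $\delta$ moves the minimizers by $O(\delta)$ or $O(\delta^{1/3})$, respectively. Wang and Hu \cite{WH26a} prove local upper H\"older continuity with exponent $1/3$ for ball-constrained least squares, and Wu and Xia \cite{WX26} classify the sharp local exponents on general quadrics. These distance estimates identify the order of the error as $\delta\to0$ for a fixed instance. They do not determine its size at a given $\delta$, which can follow a different law near the hard case or when $n$ is large.

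Our aim is to find this size for every instance. Let $\omega$ be the largest distance from the solution set of $(\calP)$ to a global minimizer of a problem whose data $(Q,f)$ have been changed by at most $\delta$. The main result, Theorem~\ref{th:main}, is
\[
F\le\omega\le30F,\qquad F=\max\big\{t_+-\tau,\ \tau-t_-,\ \min\{\tau,\delta/\gamma\}\big\}.
\]
Here $\tau$ is the coordinate of a solution along a lowest eigenvector, $t_\pm$ are the same coordinate in two specific perturbed problems, and $\gamma$ is an eigenvalue of $Q+\bs I$. No smallness or nondegeneracy is assumed. To our knowledge, this is the first perturbation bound for $(\calP)$ that is attained up to an absolute constant on every instance and at every scale.

Section~\ref{se:dual} recalls the canonical dual problem, and Section~\ref{se:sol} describes the solution set and a secular equation. Section~\ref{se:pert} replaces (\ref{eq:CG}) by conditions with best possible constants. The main theorem is proved in Section~\ref{se:general}. Examples and concluding remarks follow in Sections~\ref{se:ex} and~\ref{se:conc}.

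\section{Canonical dual problem}\label{se:dual}

The multipliers that are admissible at squared norm $\xi$ form the set
\[
\Sigma(\xi)=\{V'(\xi)\}\quad(0\le\xi<r^2),\qquad \Sigma(r^2)=[V'(r^2),\infty),\qquad \Sigma(\xi)=\emptyset\quad(\xi>r^2).
\]
Since $V$ is convex, $\Sigma$ is monotone:
\begin{equation}\label{eq:mono}
\sigma\in\Sigma(\xi),\quad\sigma'\in\Sigma(\xi'),\quad\sigma<\sigma'\quad\Longrightarrow\quad\xi\le\xi'.
\end{equation}
Put $G_\sigma=Q+\sigma I$ and $\sigma_0=\max\{-\lambda_1,V'(0)\}$. For $\sigma>\sigma_0$ there is exactly one $R(\sigma)\in(0,r^2]$ with $\sigma\in\Sigma(R(\sigma))$, and $R$ is continuous and nondecreasing. On $(\sigma_0,\infty)$ the canonical dual function and its derivative are
\[
P^d(\sigma)=-f^TG_\sigma^{-1}f-\max_{0\le\xi\le r^2}\{\sigma\xi-V(\xi)\},\qquad (P^d)'(\sigma)=\|G_\sigma^{-1}f\|^2-R(\sigma).
\]
For $V=0$ we have $R=r^2$, and $P^d$ is the dual function of \cite{CG13}. The next theorem is known: see \cite{Gay81,MS83} for $V=0$ and \cite{CGT11,ZP21} for regularized problems. We include a proof for the present hypotheses.

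\begin{theorem}[\bf Global Optimality Condition]\label{th:opt}
A point $x$ solves $(\calP)$ if and only if, for some $\sigma$,
\begin{equation}\label{eq:kkt}
G_\sigma x=f,\qquad G_\sigma\succeq0,\qquad \sigma\in\Sigma(\|x\|^2).
\end{equation}
The multiplier $\sigma$ is unique and is the same for all solutions. Moreover, (\ref{eq:kkt}) implies
\begin{equation}\label{eq:growth}
P(x')-P(x)\ge(x'-x)^TG_\sigma(x'-x)\qquad\text{for all }x'\in\calX .
\end{equation}
\end{theorem}

\begin{proof}
We first show that (\ref{eq:kkt}) can be satisfied. If $(P^d)'$ has a zero $\sigma>\sigma_0$, take $x=G_\sigma^{-1}f$. Otherwise $(P^d)'<0$ on $(\sigma_0,\infty)$, because it is negative for large $\sigma$. As $\sigma\downarrow\sigma_0$, the vectors $G_\sigma^{-1}f$ then converge to some $x_0$ with $G_{\sigma_0}x_0=f$ and $\|x_0\|^2\le R_0:=\lim R(\sigma)$, and we have $\sigma_0\in\Sigma(R_0)$. If $\sigma_0=V'(0)$, then $\sigma_0\in\Sigma(\xi)$ for all $\xi\in[0,R_0]$, and we take $x=x_0$. If not, $G_{\sigma_0}$ is singular, and we add a null vector to $x_0$ to reach squared norm $R_0$.

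For a pair satisfying (\ref{eq:kkt}) and any $x'\in\calX$,
\[
P(x')-P(x)=(x'-x)^TG_\sigma(x'-x)+\big[V(\|x'\|^2)-V(\|x\|^2)-\sigma(\|x'\|^2-\|x\|^2)\big].
\]
Both terms are nonnegative, which gives (\ref{eq:growth}) and the optimality of $x$. If $x'$ is also optimal, both terms vanish. Then $G_\sigma x'=f$, and either $\|x'\|=\|x\|$, or $V=0$ and $\sigma=0$. In both cases $(x',\sigma)$ satisfies (\ref{eq:kkt}). Finally, $G_\sigma x=f$ determines $\sigma$ if $x\ne0$, and $\sigma=V'(0)$ if $x=0$.
\end{proof}

\section{Solution set and secular equation}\label{se:sol}

Let $k$ be the multiplicity of $\lambda_1$, let $\calN$ be its eigenspace, and let $\Pi$ be the orthogonal projector onto $\calN$. A hat denotes coordinates in an orthonormal eigenbasis of $Q$. Let $\calM$ be the solution set of $(\calP)$ and $\bs$ its multiplier, and put
\[
G=Q+\bs I,\qquad g_i=\lambda_i+\bs,\qquad g=g_1\ge0 .
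\]
Choose a solution $\bx$ of largest norm and write
\[
\bx=\tau u+y,\qquad \tau\ge0,\quad u\in\calN,\quad\|u\|=1,\quad y\perp\calN .
\]
Then $f=\beta u+Gy$, where $\beta=g\tau=\|\Pi f\|$. By Theorem~\ref{th:opt} there are two cases.
\begin{itemize}
\item In the \emph{easy case} $g>0$, we have $\calM=\{\bx\}$. We put $\gamma=g_2$.
\item In the \emph{hard case} $g=0$, we have $y=G^\dagger f$, and $u$ can be any unit vector of $\calN$. We put $\gamma=g_{k+1}=\lambda_{k+1}-\lambda_1$. The hard case is called \emph{flat} if $V=0$ and $\lambda_1=0$. The set $\calM$ consists of the points $y+w$ with $w\in\calN$ and $\|w\|=\tau$, or with $\|w\|\le\tau$ in the flat case.
\end{itemize}
If the index in the definition of $\gamma$ exceeds $n$, we put $\gamma=\infty$.

For a symmetric matrix $E$ and a vector $e$, let $\calM(E,e)$ be the solution set of $(\calP)$ with $(Q,f)$ replaced by $(Q+E,f+e)$. Perturbations along $u$ are described by one scalar function.

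\begin{proposition}[\bf Secular Equation]\label{pr:sec}
For $a>0$ there is exactly one $t=t(a)>0$ such that
\begin{equation}\label{eq:sec}
\frac at-\lambda_1\in\Sigma(\xi_a(t)),\qquad\text{where}\quad \xi_a(t)=t^2+\sum_{i>k}\frac{\hat f_i^2}{(\lambda_i-\lambda_1+a/t)^2}.
\end{equation}
Put $t(-a)=-t(a)$. For $a\ne0$, the set $\calM(0,(a-\beta)u)$ consists of one point $x$, and its multiplier $\bs+s$ satisfies
\begin{equation}\label{eq:path}
x=t(a)u+(G+sI)^{-1}Gy,\qquad (g+s)\,t(a)=a,\qquad g+s>0 .
\end{equation}
If $V=0$ and $a>0$, let $T$ be the positive root of $\xi_a(T)=r^2$. Then $t(a)=T$ if $\lambda_1\le0$, and $t(a)=\min\{T,a/\lambda_1\}$ if $\lambda_1>0$.
\end{proposition}

\begin{proof}
The perturbed linear term is $au+Gy$. Since $a\ne0$, conditions (\ref{eq:kkt}) force $\lambda_1+\sigma>0$. Hence the solution is unique, and $\Pi x=tu$ with $(\lambda_1+\sigma)t=a$. For $a>0$, conditions (\ref{eq:kkt}) are therefore equivalent to (\ref{eq:sec}) and (\ref{eq:path}). Negative $a$ is handled by reflection in $u^\perp$. The last statement holds because $\xi_a$ increases from $0$ to $\infty$, and for $V=0$ the inclusion (\ref{eq:sec}) says that $\xi_a(t)\le r^2$ and $a/t\ge\lambda_1$, with at least one equality.
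\end{proof}

\section{Perturbation method}\label{se:pert}

This section treats the setting of \cite{CG13}: $V=0$ and the problem is in the hard case, so that $G=Q-\lambda_1I$ and $\|\bx\|=r$. We assume $f\ne0$. (If $f=0$, a perturbation from $\calN$ causes no error, and other perturbations are covered by Section~\ref{se:general}.) For a tolerance $0<\ve\le2r$ define
\[
\theta_0=\arcsin\frac\tau r,\qquad \phi=2\arcsin\frac{\ve}{2r},\qquad\theta=\theta_0+\phi,\qquad
\bar\gamma=\frac{\|y\|}{\|G^\dagger y\|}\ \ge\ \gamma .
\]
The number $\bar\gamma$ is a weighted mean of the gaps $\lambda_i-\lambda_1$, $i>k$. It can be much larger than the smallest gap $\gamma$.

\begin{theorem}[\bf Accuracy Condition]\label{th:acc}
Let $e\in\calN$ have length $\alpha>0$, and let $x$ be the point of $\calM(0,e)$. If $\theta\ge\pi/2$, then $\dist(x,\calM)\le\ve$. If $\theta<\pi/2$, then $\dist(x,\calM)\le\ve$ whenever
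\begin{equation}\label{eq:acc}
\alpha\le\bar\gamma\,r\,(\cos\theta_0-\cos\theta)\tan\theta ,
\end{equation}
and this condition is also necessary when $f$ is an eigenvector of $Q$.
\end{theorem}

\begin{proof}
Dividing $x$, $f$ and $e$ by $r$, we may take $r=1$. We begin with some identities. Any unit vector can be written as $x=tu+z$, with $t\ge0$, a unit vector $u\in\calN$, and $z\perp\calN$. Put
\[
\bx=\tau u+y,\qquad v=z-y,\qquad d=\|x-\bx\|,\qquad h=d^2/2,\qquad B=t-\tau-h/t\quad(t>0).
\]
Since $x^T(x-\bx)=h=-\bx^T(x-\bx)$, we have
\begin{equation}\label{eq:ident}
\|v\|^2=d^2-(t-\tau)^2,\qquad -z^Tv=t(t-\tau)-h,\qquad -y^Tv=\tau(t-\tau)+h .
\end{equation}
These quantities depend only on $(t,d)$. Write $c(\chi)=\cos\theta_0-\cos\chi$. At the point $u\sin\chi+(y/\|y\|)\cos\chi$, where $\theta_0<\chi\le\pi/2$, their values are
\begin{equation}\label{eq:planar}
t=\sin\chi,\quad d=2\sin\frac{\chi-\theta_0}2,\quad \|v\|=c(\chi),\quad -y^Tv=c(\chi)\cos\theta_0,\quad B=c(\chi)\cot\chi .
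\end{equation}

Now let $x$ be the perturbed solution and $u=e/\alpha$. By Proposition~\ref{pr:sec}, $\|x\|=1$, $s=\alpha/t>0$ and $Gv=-sz\ne0$. Hence
\[
0<v^TGv=-s\,z^Tv=stB .
\]
Thus $B>0$ and $t>\tau$, so $d=\dist(x,\calM)$, also in the flat case. Define $\chi$ by $\chi-\theta_0=2\arcsin(d/2)$, which is the angle between $x$ and $\bx$. From $B>0$ we get $\cos(\chi-\theta_0)=1-h>1-t(t-\tau)\ge\tau$, that is, $\chi<\pi/2$. This proves the statement for $\theta\ge\pi/2$. The angle between $x$ and $u$ is at least $\pi/2-\chi$, so $t\le\sin\chi$.

From $Gv=-sz$ we obtain $-sG^\dagger y=v+sG^\dagger v$. The Cauchy--Schwarz inequality, used twice, gives
\[
s\|G^\dagger y\|\,\|v\|\ \ge\ \|v\|^2+s\,v^TG^\dagger v\ \ge\ \|v\|^2+\frac{s\|v\|^4}{v^TGv}=\|v\|^2\,\frac{-y^Tv}{tB},
\]
where we used $tB+\|v\|^2=-y^Tv$. Since $\alpha=st$, it follows that
\[
\alpha\|G^\dagger y\|\ \ge\ \|v\|\,\frac{-y^Tv}{B}=\sqrt{d^2-(t-\tau)^2}\;\Big(\tau+\frac{h(1+\tau/t)}{t-\tau-h/t}\Big).
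\]
Keep $d$ fixed and increase $t$ to $\sin\chi$. Both factors on the right decrease, so (\ref{eq:planar}) and $\cos\theta_0=\|y\|$ give
\begin{equation}\label{eq:alphachi}
\alpha\ge\bar\gamma\,c(\chi)\tan\chi .
\end{equation}
The right side is strictly increasing in $\chi\in(\theta_0,\pi/2)$. Therefore (\ref{eq:acc}) implies $\chi\le\theta$, which means $d\le\ve$.

If $f$ is an eigenvector, then $Gy=\bar\gamma y$ and $z=\bar\gamma y/(\bar\gamma+s)$. Hence $t=\sin\chi$ and $\cos\chi=\bar\gamma\cos\theta_0/(\bar\gamma+s)$, and (\ref{eq:alphachi}) is an equality. This proves necessity.
\end{proof}

As $\ve\to0$, the right side of (\ref{eq:acc}) is asymptotic to $\bar\gamma\tau^2\ve/(r\|y\|)$ if $\tau>0$, and to $\bar\gamma\ve^3/(2r^2)$ if $\tau=0$. It is positive for every multiplicity $k$.

A computed eigenvector does not lie exactly in $\calN$, and neither does a random vector. The next theorem allows any direction.

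\begin{theorem}[\bf Accuracy Condition for Arbitrary Directions]\label{th:dir}
Suppose that $\lambda_1<0$ and $\theta<\pi/2$, and put $\tau_0=r\sin\max\{\theta_0-\phi,0\}$. If $e\in\R^n$ satisfies
\begin{equation}\label{eq:dir}
\|e\|\le\gamma\min\Big\{r(\cos\theta_0-\cos\theta)\sin\theta,\ \sqrt{\ve^2-(\tau-\tau_0)^2}\Big\},
\end{equation}
then $\dist(x,\calM)\le\ve$ for all $x\in\calM(0,e)$. When $G=\diag(0,\gamma,\gamma)$, the right side of (\ref{eq:dir}) cannot be replaced by any larger number.
\end{theorem}

\begin{proof}
Take $r=1$. The multiplier of $x$ is $\bs+s$ with $s\ge0$. It is positive, so $\|x\|=1$. In the notation of (\ref{eq:ident}), $d=\dist(x,\calM)$ and $e=Gv+sx$.

Suppose that $d>\ve$. Then $v\ne0$. Let $B_+=\max\{B,0\}$, with $B_+=0$ if $t=0$, and put $p=v+B_+u$. By (\ref{eq:ident}), $p^Tx\ge0$. Hence $p^Te\ge v^TGv\ge\gamma\|v\|^2$, and
\[
\|e\|\ge\gamma\,\ell(t,d),\qquad \ell(t,d)=\frac{\|v\|^2}{\sqrt{\|v\|^2+B_+^2}} .
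\]
On the region $d>|t-\tau|$, the function $\ell$ is strictly increasing in $d$. It increases in $t$ for $t\le\tau$, where $B_+=0$, and decreases in $t$ for $t\ge\tau$. By (\ref{eq:planar}), the two entries of the minimum in (\ref{eq:dir}) are $\ell(\sin\theta,\ve)$ and $\ell(\tau_0,\ve)$. Write $t=\sin\chi$ with $0\le\chi\le\pi/2$. Then $\|v\|\ge|\,\|z\|-\|y\|\,|=|c(\chi)|$. There are three possibilities.

1) If $\tau_0\le t\le\sin\theta$, then $\ell(t,d)>\ell(t,\ve)\ge\min\{\ell(\sin\theta,\ve),\ell(\tau_0,\ve)\}$.

2) If $t>\sin\theta$, then $d$ is at least its value in (\ref{eq:planar}), so $\ell(t,d)\ge c(\chi)\sin\chi>c(\theta)\sin\theta$.

3) If $t<\tau_0$, then $\chi<\theta_0-\phi$, and $\ell(t,d)=\|v\|\ge|c(\chi)|>|c(\theta_0-\phi)|=\ell(\tau_0,\ve)$.

\noindent Each of them contradicts (\ref{eq:dir}).

Now let $G=\diag(0,\gamma,\gamma)$ and, after a rotation, $\bx=(\sin\theta_0,\cos\theta_0,0)$. By Theorem~\ref{th:opt}, every unit vector $x$ lies in $\calM(0,e)$ for $e=Gv+sx$ and any $s\ge0$. The choice $x=(\sin\theta,\cos\theta,0)$, $s=\gamma c(\theta)\cos\theta$ gives $d=\ve$ and $\|e\|=\gamma c(\theta)\sin\theta$. There is also a unit vector with $t=\tau_0$ and $d=\ve$. It is $(\tau_0,\cos(\theta_0-\phi),0)$ if $\phi\le\theta_0$, and otherwise $(0,b,\sqrt{1-b^2})$ with $b=\cos\phi/\cos\theta_0$. With $s=0$ it gives $\|e\|=\gamma\,\ell(\tau_0,\ve)$. So the error $\ve$ occurs with equality in (\ref{eq:dir}). The bound is continuous in $\ve$, and applying this construction to slightly larger tolerances proves the last statement.
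\end{proof}

\section{General perturbations}\label{se:general}

We return to an arbitrary instance of $(\calP)$ and perturb both $Q$ and $f$. For $\delta>0$ and $0\le\eta\le\delta/r$, the worst-case error is
\[
\omega(\delta,\eta)=\sup\big\{\dist(x,\calM)\ \big|\ x\in\calM(E,e),\ \ r\|E\|+\|e\|\le\delta,\ \ \|E\|\le\eta\big\}.
\]
The choice $\eta=0$ perturbs only $f$, and $\eta=\delta/r$ allows all perturbations of size $\delta$. Define $t_+=t(\beta+\delta)$ and
\[
t_-=\begin{cases}
\min\{u^Tx\mid x\in\calM(0,-\delta u)\}&\text{in the easy case},\\
\min\{\|\Pi x\|\mid x\in\calM(\eta I,0)\}&\text{in the hard case, if it is not flat},\\
\tau&\text{in the flat case}.
\end{cases}
\]
In the easy case, $t_-=t(\beta-\delta)$ whenever $\delta\ne\beta$. In the hard case, $t_\pm$ do not depend on the choice of $u$, and $t_-=\tau$ if $\eta=0$.

\begin{theorem}[\bf Two-Sided Perturbation Bound]\label{th:main}
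For every instance of $(\calP)$, every $\delta>0$ and every $\eta\in[0,\delta/r]$,
\[
F\le\omega(\delta,\eta)\le30F,\qquad\text{where}\quad F=\max\big\{t_+-\tau,\ \tau-t_-,\ \min\{\tau,\delta/\gamma\}\big\}.
\]
\end{theorem}

\begin{proof}
Let $x_+=t_+u+y_+$ be the point of $\calM(0,\delta u)$, with multiplier $\bs+s_+$. By (\ref{eq:path}),
\begin{equation}\label{eq:plus}
(g+s_+)t_+=\beta+\delta,\qquad y_+=(G+s_+I)^{-1}Gy .
\end{equation}
Except in the flat case, let $x_-$ attain the minimum that defines $t_-$, and let $\bs+s_-$ be its multiplier.

We first prove the lower bound. The description of $\calM$ in Section~\ref{se:sol} gives $\dist(x_+,\calM)\ge t_+-\tau$ and $\dist(x_-,\calM)\ge\tau-t_-$. In the flat case $\tau-t_-=0$. Suppose that $\rho=\min\{\tau,\delta/\gamma\}>0$, and choose a unit vector $u'\perp u$ with $Gu'=\gamma u'$ and $y^Tu'\ge0$. If the case is not flat, rotate $\bx$ in the plane of $u$ and $u'$ to a point $x$ with $\|x-\bx\|=\rho$. This is possible because $\rho\le\tau$, and for the same reason $u^Tx\ge0$. Hence $\dist(x,\calM)=\rho$. In the flat case take $x=y-\rho u'$. It satisfies $\|x\|^2\le\|y\|^2+\tau^2=r^2$ and $\dist(x,\calM)=\rho$. In both cases $e=Gx-f$ has norm at most $\gamma\rho\le\delta$, and $x\in\calM(0,e)$ by Theorem~\ref{th:opt}, with multiplier $\bs$. Thus $\omega(\delta,\eta)\ge F$.

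For the upper bound, let $x\in\calM(E,e)$ for an admissible pair $(E,e)$. Let $\bs+s$ be its multiplier and $d=\dist(x,\calM)$. Write
\[
x=tu+y+v,\qquad v\perp u .
\]
In the hard case we choose $u$ so that $\Pi x=tu$ and $t\ge0$; then $v\perp\calN$. In every case $v^TGv\ge\gamma\|v\|^2$, and $v=0$ if $\gamma=\infty$. Also
\begin{equation}\label{eq:d}
d^2=(t-\tau)^2+\|v\|^2,
\end{equation}
except that $d=\|v\|$ in the flat case when $t<\tau$. The argument has five parts.

\smallskip
1) \emph{Basic inequalities.} The function $x^TEx-2e^Tx$ is $2\delta$-Lipschitz on $\calX$, so the optimality of $x$ gives
\begin{equation}\label{eq:lip}
P(x)-P(x')\le2\delta\|x-x'\|\qquad\text{for all }x'\in\calX .
\end{equation}
Take for $x'$ a nearest point of $\calM$ and use (\ref{eq:growth}). This is the standard argument of \cite[Section~4.4]{BS00}, and it yields
\begin{equation}\label{eq:basic}
g\,d\le2\delta,\qquad v^TGv\le2\delta d .
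\end{equation}
The $u$-component of the equation $(G+sI)x=f+e-Ex$ gives
\begin{equation}\label{eq:ucomp}
\beta-\delta\le(g+s)t\le\beta+\delta .
\end{equation}

\smallskip
2) \emph{Reduction to large $\tau$.} Apply (\ref{eq:growth}) to the problem solved by $x_+$. Since $g+s_+\ge\delta/t_+$,
\[
\frac{\delta}{t_+}\|x'-x_+\|^2\le P(x')-P(x_+)-2\delta\,u^T(x'-x_+)\qquad\text{for all }x'\in\calX .
\]
For $x'=x$, inequality (\ref{eq:lip}) shows that $\|x-x_+\|\le4t_+$. For $x'=\bx$, we get $\|\bx-x_+\|^2\le2t_+(t_+-\tau)$, and in particular $t_+\ge\tau$. If $\tau\le5F$, then $t_+\le6F$ and $d\le(24+\sqrt{12})F\le30F$. It therefore remains to derive a contradiction from
\begin{equation}\label{eq:contra}
\tau>5F\qquad\text{and}\qquad d>30F .
\end{equation}
Under (\ref{eq:contra}) we have $t_+\le\frac65\tau$, $t_-\ge\tau-F>0$ and $\delta/\gamma\le F$. Hence, using (\ref{eq:basic}),
\begin{equation}\label{eq:v}
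\|v\|^2\le2Fd\le d^2/15,\qquad t_+^2-\tau^2\le\tfrac{11}5\tau F,\qquad \tau^2-t_-^2\le2\tau F .
\end{equation}
In particular $d\ne\|v\|$, so in the flat case we must have $t>\tau$. Thus (\ref{eq:d}) holds in all cases.

\smallskip
3) \emph{A bound on $y^Tv$.} By (\ref{eq:plus}), (\ref{eq:basic}) and (\ref{eq:contra}),
\[
s_+t_+=\delta-g(t_+-\tau)\ge\delta-2\delta F/d\ge\tfrac{14}{15}\delta .
\]
Thus $s_+>0$ and $\delta/s_+\le\frac97\tau$. By (\ref{eq:mono}), $\|x_+\|\ge\|\bx\|$. Since $g_i^2/(g_i+s_+)^2\le g_i/(g_i+2s_+)$,
\begin{equation}\label{eq:mass}
t_+^2-\tau^2\ \ge\ \|y\|^2-\|y_+\|^2\ \ge\ 2s_+\,y^T(G+2s_+I)^{-1}y\ \ge\ 0 .
\end{equation}
The Cauchy--Schwarz inequality for the matrix $G+2s_+I$, with (\ref{eq:basic}) and (\ref{eq:v}), now gives
\begin{equation}\label{eq:yv}
(y^Tv)^2\le(t_+^2-\tau^2)\Big(\frac{v^TGv}{2s_+}+\|v\|^2\Big)\le\frac{11}5\tau F\Big(\frac97+\frac25\Big)\tau d\le4\tau^2Fd .
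\end{equation}

\smallskip
4) \emph{Comparison with $x_\pm$.} We claim that $t\ge0$ and that
\begin{align}
t>t_+\quad&\Longrightarrow\quad\|x\|^2\le t_+^2+\|y\|^2,\label{eq:up}\\
t<t_-\quad&\Longrightarrow\quad\|x\|^2\ge t_-^2+\|y\|^2.\label{eq:down}
\end{align}
If $t>t_+$, then (\ref{eq:ucomp}) and (\ref{eq:plus}) give $(g+s)t\le(g+s_+)t_+<(g+s_+)t$. So $s<s_+$, and $\|x\|\le\|x_+\|$ by (\ref{eq:mono}). Since $\|y_+\|\le\|y\|$ by (\ref{eq:mass}), this proves (\ref{eq:up}).

Consider the easy case. We have $(g+s_-)t_-=\beta-\delta$ with $g+s_-\ge0$ and $t_->0$, so $\delta\le\beta$. If $\delta=\beta$, then $\calM(0,-\delta u)$ is invariant under reflection in $u^\perp$, which forces $t_-\le0$. Hence $\delta<\beta$ and $g+s_->0$. If $t$ were negative, the point $x'=x-2tu$ would satisfy $P(x)-P(x')=4\beta|t|>2\delta\|x-x'\|$, contrary to (\ref{eq:lip}). So $t\ge0$.

By (\ref{eq:path}), $x_-=t_-u+(G+s_-I)^{-1}Gy$. If $s_->0$, then $\|x_-\|<\|\bx\|$, contrary to (\ref{eq:mono}). So $s_-\le0$, and $\|x_-\|^2\ge t_-^2+\|y\|^2$. If $t<t_-$, then (\ref{eq:ucomp}) gives $(g+s)t\ge(g+s_-)t_->(g+s_-)t$. Hence $s>s_-$ and $\|x\|\ge\|x_-\|$, which proves (\ref{eq:down}).

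In the hard case $t\ge0$ by the choice of $u$. In the flat case $t>\tau=t_-$, so there is nothing more to prove. In the remaining hard case, $(G+(\eta+s_-)I)x_-=f$ and $\Pi x_-\ne0$ imply $s_-=-\eta$ and $x_-=y+\Pi x_-$. Thus $\|x_-\|^2=t_-^2+\|y\|^2$. From $u^T(G+E+sI)u\ge0$ we get $s\ge-\eta=s_-$. Suppose that $\|x\|<\|x_-\|$. Then (\ref{eq:mono}) shows that $s=s_-$ and that $\bs+s_-\in\Sigma(\xi)$ for all $\xi$ between $\|x\|^2$ and $\|x_-\|^2$. Shortening $\Pi x_-$ slightly then gives another point of $\calM(\eta I,0)$, contrary to the definition of $t_-$. This proves (\ref{eq:down}).

\smallskip
5) \emph{Conclusion.} We have $\|x\|^2=t^2+\|y\|^2+2y^Tv+\|v\|^2$. If $t\ge\tau$, then (\ref{eq:up}) and (\ref{eq:v}) give
\[
t^2-\tau^2\le t_+^2-\tau^2+2|y^Tv|\le2.2\,\tau F+2|y^Tv| .
\]
If $0\le t<\tau$, then $d^2\le\tau^2+d^2/15$, so $d\le1.1\,\tau$ and $\|v\|^2\le2.2\,\tau F$. Now (\ref{eq:down}) and (\ref{eq:v}) give
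\[
\tau^2-t^2\le\tau^2-t_-^2+2|y^Tv|+\|v\|^2\le4.2\,\tau F+2|y^Tv| .
\]
Divide by $t+\tau\ge\tau$, and use (\ref{eq:yv}) and $F<d/30$. In both cases
\[
|t-\tau|\le4.2\,F+4\sqrt{Fd}\le\Big(0.14+\frac4{\sqrt{30}}\Big)d<0.9\,d .
\]
By (\ref{eq:d}) and (\ref{eq:v}), $d^2\le0.81\,d^2+d^2/15<d^2$. This contradiction completes the proof.
\end{proof}

The proof shows that one of three explicit perturbations is always the worst one, up to the factor $30$. When $V=0$, $f=0$ and $\eta<-\lambda_1$, only the term $\min\{\tau,\delta/\gamma\}$ remains, and it is the familiar eigenvector bound of Davis and Kahan \cite{DK70}, up to a constant.

The theorem also applies to computed solutions. Suppose that $\sigma\in\Sigma(\|x\|^2)$, $\sigma\ge-\lambda_1$ and $\|G_\sigma x-f\|\le\delta$. By Theorem~\ref{th:opt}, the largest possible error of such a point $x$ is exactly $\omega(\delta,0)$. So, on each instance, $30F$ is within a factor $30$ of the best error bound in terms of the residual tolerance $\delta$.

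For the hard case of the trust region subproblem, $F$ can be evaluated further.

\begin{corollary}\label{co:hard}
Let $V=0$, let the problem be in the hard case, and let $T$ be the positive root of $T^2=-(P^d)'(-\lambda_1+\delta/T)$. If $\eta\ge|\lambda_1|>0$, then $F=\max\{T-\tau,\tau\}$. Otherwise
\[
F=\max\big\{T-\tau,\ \min\{\tau,\delta/\gamma\}\big\},
\]
and the following statements hold with $\omega=\omega(\delta,\eta)$ and $m=\sum_{i>k}\hat f_i^2/(\lambda_i-\lambda_1)^3$.
\begin{itemize}
\item[(a)] If $\tau>0$ and $K=m/\tau^2+1/\gamma$, then $\omega\le30K\delta$. If also $K\delta\le\tau$, then $\omega\ge K\delta/10$.
\item[(b)] If $\tau=0$, then $\omega\le30(2m\delta)^{1/3}$. If also $3\delta^2\le2m\gamma^3$, then $\omega\ge(2m\delta/3)^{1/3}$.
\item[(c)] For every $\tau$, we have $\omega\le30(2r^2\delta/\gamma)^{1/3}$.
\end{itemize}
\end{corollary}

\begin{proof}
By Proposition~\ref{pr:sec}, $t_+=T$. If $\eta<|\lambda_1|$, Theorem~\ref{th:opt} gives $\calM(\eta I,0)=\calM$, so $t_-=\tau$. If $\eta\ge|\lambda_1|>0$, removing $\Pi x$ from a point $x\in\calM(\eta I,0)$ does not increase the objective, so $t_-=0$. This proves the formulas for $F$.

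With $s=\delta/T$ we have
\[
T^2-\tau^2=\sum_{i>k}\hat y_i^2\Big(1-\frac{g_i^2}{(g_i+s)^2}\Big),\qquad m=\sum_{i>k}\frac{\hat y_i^2}{g_i}.
\]
Each bracket lies between $2s/(g_i+2s)$ and $2s/g_i$, and $g_i\ge\gamma$. Hence
\begin{equation}\label{eq:T}
\tfrac23\,m\min\{s,\gamma\}\le T^2-\tau^2\le2ms .
\end{equation}
The right inequality reads $T(T+\tau)(T-\tau)\le2m\delta$. So $T-\tau\le(2m\delta)^{1/3}$ and $\tau^2(T-\tau)\le m\delta$. Together with $m\le r^2/\gamma$ and $\min\{\tau,\delta/\gamma\}\le(r^2\delta/\gamma)^{1/3}$, this gives all the upper bounds.

If $K\delta\le\tau$, then $T\le2\tau$, $s\le\delta/\tau\le\gamma$ and $F\ge\delta/\gamma$. By (\ref{eq:T}), $F\ge T-\tau\ge m\delta/(9\tau^2)$, and so $K\delta\le10F$. If $\tau=0$ and $s>\gamma$, then (\ref{eq:T}) gives $\delta^2=s^2T^2>\frac23m\gamma^3$. Under the assumption in (b) we therefore have $s\le\gamma$, and $T^3\ge\frac23m\delta$.
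\end{proof}

\section{Examples}\label{se:ex}

In all the examples $V=0$ and $r=1$.

\subsection{Small-size examples}

\noindent{\bf Example 1} Take the data $Q=\diag(-1,1)$ and $f=(0,-1.8)$ from Example~1 of \cite{CG13}. Then $\calM=\{(\pm\sqrt{0.19},-0.9)\}$ and $\bar\gamma=\gamma=2$. For $\ve=0.15$, condition (\ref{eq:CG}) allows every $\alpha\le0.153$. However, for $e=(0.15,0)$ the perturbed solution is $x=(0.6,-0.8)$, with multiplier $1.25$, and
\[
\dist(x,\calM)=0.192\ldots>\ve .
\]
The proof in \cite{CG13} bounds an inner product from above and infers an upper bound on its arccosine, whereas a lower bound follows. Since $f$ is an eigenvector here, Theorem~\ref{th:acc} gives the necessary and sufficient condition $\alpha\le0.103\ldots$

\medskip
\noindent{\bf Example 2} Let $Q=\diag(-1,L)$ and $f=(\beta,0)$ with $L,\beta>0$. This is an easy case, and it is nearly hard when $\beta$ is small. Here $\tau=t_+=1$ and $\gamma=L+1+\beta$. Also $t_-=1$ for $\delta<\beta$, and $t_-=-1$ for $\delta\ge\beta$. Hence
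\[
F=\frac{\delta}{L+1+\beta}\quad(\delta<\beta),\qquad F=2\quad(\delta\ge\beta).
\]
To first order the solution is very stable when $L$ is large. Theorem~\ref{th:main} captures this, and it also locates the jump to the opposite side of the sphere.

\subsection{Large-size example}

\noindent{\bf Example 3} Let $n=N+1$ and $a_i=(i/N)^2$, so that the eigenvalues are spaced like the low eigenvalues of a one-dimensional Laplacian. Put
\[
Q=\diag(0,a_1,\dots,a_N)-I,\qquad f=N^{-1/2}(0,a_1,\dots,a_N).
\]
This is a hard case with $\tau=0$. So $F=T$, where $T^2=\Phi(\delta/T)$ and
\[
\Phi(s)=\frac1N\sum_{i=1}^N\Big(1-\frac{a_i^2}{(a_i+s)^2}\Big)\le\int_0^\infty\frac{2s\,d\zeta}{\zeta^2+s}=\pi\sqrt s .
\]
For $N^{-2}\le s\le1$, at least $N\sqrt s/2$ indices have $a_i\le s$, and so $\Phi(s)\ge\frac38\sqrt s$. Since $\Phi$ is increasing, $T$ lies between $\delta/s$ and $\sqrt{\Phi(s)}$ for every $s>0$. Taking $s=\delta^{4/5}$, we obtain
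\[
\tfrac12\,\delta^{1/5}\le\omega(\delta,\eta)\le60\,\delta^{1/5}\qquad\text{for }N^{-5/2}\le\delta\le1 .
\]
Thus the error follows the exponent $1/5$, with constants independent of $N$, on a range that expands to $(0,1]$ as $N$ grows. Any bound of the form $\omega\le C\delta^{1/3}$ for this instance needs $C\ge N^{1/3}/2$.

\section{Concluding remarks}\label{se:conc}

We have determined, within a factor $30$, the worst-case error caused by perturbing $Q$ and $f$ in any instance of $(\calP)$. Apart from one eigenvalue, all the information needed comes from one-dimensional dual problems. The perturbation along a lowest eigenvector, which \cite{CG13} uses to remove the hard case, thus also serves to measure the sensitivity of the problem. For linear perturbations of the hard trust region subproblem, Theorems~\ref{th:acc} and~\ref{th:dir} give best possible constants. We do not claim that the factor $30$ is optimal. Its best value, and the extension to an indefinite quadratic constraint, are not settled here.

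\end{document}
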